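# A characterization of polyhedral risk measures by the size of their linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a scenario tree with $N$ scenarios, a polyhedral risk measure is the value of a linear program with $O(N)$ inequalities. We prove a converse. Consider a real-valued risk functional on finite scenario trees of fixed depth that is information monotone, and continuous and concave in the scenario probabilities. Suppose that on every tree it is the value of some linear program with $O(N)$ inequalities whose coefficients are analytic functions of the probabilities. Then it is an extended polyhedral risk measure with complete recourse. Conversely, every such risk measure has these properties. The given programs need no symmetry or block structure, and programs for different trees need not be related. An example shows that analytic dependence on the probabilities cannot be omitted.

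**Keywords:** multistage stochastic programming; polyhedral risk measures; extended formulations; information monotonicity; quantitative stability

**AMS Subject Classifications:** 90C15; 90C05; 52B12; 91G70

## 1. Introduction

A risk-averse multistage program assesses a random process $z=(z_1,\dots,z_J)$ by a number $\rho(z)$. Here $z_j$ takes values in $\mathbb R^d$, and $z$ is adapted to a filtration $\{\emptyset,\Omega\}=\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$. We call $\rho$ *polyhedral* if

$$
\rho(z)=\inf\left\{\mathbb E\Big[\sum_{j=0}^J\langle c_j,y_j\rangle\Big]\ \middle|\ 
\begin{array}{l}
y_j\text{ is }\mathcal F_j\text{-measurable},\ y_j\in Y_j\quad(j=0,\dots,J),\\[2pt]
\sum_{\tau=0}^{j}W_{j,\tau}\,y_{j-\tau}=H_jz_j\quad(j=1,\dots,J)
\end{array}\right\}\tag{1}
$$

with fixed vectors $c_j$, fixed matrices $W_{j,\tau}$ and $H_j$, a non-empty polyhedron $Y_0$ and polyhedral cones $Y_1,\dots,Y_J$. *Complete recourse* means that $W_{j,0}Y_j$ is the whole space for every $j\ge1$. Eichhorn and Römisch [3] introduced these functionals with one scalar equation per stage. We always use the extended form with a system of equations per stage, which is due to Guigues and Römisch [8].

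The appeal of (1) is computational. On a scenario tree it is a linear program whose size is proportional to the number of scenarios, so it can be inserted into a linear multistage program at little cost. In [4], Eichhorn and Römisch proved stability of the resulting programs and pointed out the difficulty of treating general risk measures. This raises the question of how much is lost by the restriction to (1). Are there other risk functionals with equally small linear programs?

We show that there are none under the following conditions, all of which (1) satisfies. A real-valued functional on finite trees is polyhedral with complete recourse if and only if

- it is continuous and concave in the probabilities and ignores null scenarios,
- it is information monotone, and
- it has linear programs of linear size with coefficients analytic in the probabilities.

This is Theorem 4.3. It turns a family of unrelated linear programs, one for each tree, into a single risk-neutral multistage program.

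The papers [3,4,8] start from the form (1) and derive its properties. Many one-period risk measures with linear programming formulations are surveyed in [12]. Information monotonicity is studied in [10,14], and concavity in the distribution in [1]. For a fixed finite outcome space, the connection between polyhedral losses and piecewise linear concave optimal values is developed in [6]. The difficulty here is to find one finite description for all trees. Descriptions of convex sets that are valid in every dimension are the subject of [11], where symmetry is part of the definition.

We measure size by the number of inequalities, as in the theory of extended formulations begun by Yannakakis [17]. In that theory, imposing symmetry can increase the size enormously [9]. We use the principle that $M$ inequalities produce at most $2^M$ faces, which Goemans [7] applied to obtain an $N\log N$ lower bound for the permutahedron.

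Section 2 states the conditions. Section 3 shows that curvature in the probabilities forces at least order $N\log N$ inequalities. Section 4 shows that, for linear size, finitely many finite trees generate all constraints, and proves the characterization. Section 5 gives consequences for stability and for nested risk measures.

## 2. Polyhedral risk measures and linear formulations

The numbers $J$ and $d$ are fixed. A *tree* $\mathcal T$ is a finite rooted tree whose leaves, the scenarios, all have depth $J$. Their number is $|\mathcal T|$. A *subtree* is a union of paths from the root to leaves. The *branch* at a node consists of that node and its descendants.

A process $z$ assigns a vector $z_u\in\mathbb R^d$ to every node $u$ other than the root. For weights $p\ge0$ on the leaves, $p(u)$ is the total weight below $u$. We write $p>0$ if all weights are positive. A *risk functional* is a family of real numbers $\rho_{\mathcal T}(p,z)$, defined for all trees, probability vectors and processes. We extend it to all $p\ge0$ by positive homogeneity in $p$.

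A *morphism* $\pi:\mathcal U\to\mathcal T$ maps the root to the root and the children of each node $u$ to children of $\pi(u)$. We write $\pi^*z=z\circ\pi$, and $\pi_*p$ for the image of the weights $p$.

An *analytic formulation* of $\rho$ on $\mathcal T$ is a representation

$$
\rho_{\mathcal T}(p,z)=\min_y\big\{\langle c(p),y\rangle : A(p)y+B(p)z\ge h(p),\ A'(p)y+B'(p)z=h'(p)\big\}\tag{2}
$$

for all $z$ and all probability vectors $p>0$, where every coefficient is real analytic on the open simplex. Its *size* is the number of inequalities, including sign constraints. The numbers of variables and equations are unrestricted. Coefficients may, for example, be probabilities, conditional probabilities, or their powers and logarithms. By homogeneity, (2) extends to all $p>0$.

We consider the following conditions.

**(A1)** Each $\rho_{\mathcal T}$ is continuous in $(p,z)$ for $p\ge0$, and deleting scenarios of weight zero does not change its value.

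**(A2)** Each $\rho_{\mathcal T}(\cdot,z)$ is concave.

**(A3)** $\rho_{\mathcal U}(p,\pi^*z)\le\rho_{\mathcal T}(\pi_*p,z)$ for every morphism $\pi:\mathcal U\to\mathcal T$.

**(A4)** There is a constant $C$ such that $\rho$ has an analytic formulation of size at most $C|\mathcal T|$ on every tree $\mathcal T$.

Condition (A1) is a qualitative form of stability. Condition (A3) is information monotonicity: refining the filtration of a process does not increase its risk. Condition (A2) is the corresponding requirement at time zero: learning which of several distributions applies does not increase the average risk. Convexity in $z$ follows from (2).

**Proposition 2.1.** *A real-valued polyhedral functional with complete recourse satisfies* (A1)–(A4). *Moreover, each $\rho_{\mathcal T}(\cdot,z)$ is the minimum of finitely many linear functions.*

*Proof.* On $\mathcal T$, formula (1) is a linear program with one copy of $y_j$ at each node of depth $j$. There are at most $J|\mathcal T|+1$ nodes, which gives (A4). The feasible set does not depend on $p$, and the objective is linear in $p$.

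By complete recourse, feasible points on a subtree extend to $\mathcal T$. Hence the same program is valid when some weights vanish. This proves the last assertion, (A2) and (A1); joint continuity follows from [15, Theorem 10.7]. Finally, composing a feasible point with $\pi$ gives (A3). ∎

**Example 2.2.** The Average Value-at-Risk is polyhedral [3,16], and so are its finite mixtures. The Gini mean difference $\sum_{i,k}p_ip_k|z_i-z_k|$ satisfies (A1)–(A3) and has an analytic formulation of quadratic size. The semideviation $\mathbb E[(z-\mathbb Ez)^-]$ satisfies (A1), (A3) and (A4). Neither of the last two is polyhedral, since on an indicator both are quadratic in the probability.

We will need the fact that (A1)–(A3) imply version independence.

**Lemma 2.3.** *Assume* (A1)–(A3). *Let $\pi:\mathcal U\to\mathcal T$ be surjective, let $p>0$, and put $\bar p=\pi_*p$. Suppose that $\pi$ maps the transition probabilities at each inner node $u$ to those of $\bar p$ at $\pi(u)$. Then equality holds in* (A3).

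*Proof.* Construct a random morphism $\iota:\mathcal T\to\mathcal U$ with $\pi\circ\iota=\mathrm{id}$, starting at the root. Given $\iota(v)=u$ and a child $v'$ of $v$, choose $\iota(v')$ among the children $u'$ of $u$ with $\pi(u')=v'$, with probability proportional to $p(u')$.

By induction on the depth, $\iota(\pi(u))=u$ has probability $p(u)/\bar p(\pi(u))$. Thus $\mathbb E[\iota_*\bar p]=p$. By (A3), $\rho_{\mathcal T}(\bar p,z)\le\rho_{\mathcal U}(\iota_*\bar p,\pi^*z)$. Take expectations and use (A2). ∎

## 3. Dependence on the probabilities

We call $(p,z)$ with $p>0$ a *regular* point of a function $F$ if, near this point, $F$ is analytic in $(p,z)$ and affine in $z$. A regular point is *curved* if the Hessian of $F$ with respect to $p$ is non-zero there.

**Lemma 3.1.** *Let $F(p,z)$ be continuous for $p>0$ and have an analytic formulation of size $M$.*

(i) *Each $F(p,\cdot)$ is the maximum of at most $2^M$ affine functions.*

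(ii) *Suppose that an open subset $O$ of the domain contains no curved point. Then there are at most $2^M$ functions, each affine in $p$ and in $z$ separately, such that $F$ agrees with one of them at every point of $O$.*

*Proof.* For a set $I$ of inequalities, form the linear system in $y$ consisting of the equations of (2) and the members of $I$, taken as equations. Choose a minor $\Delta_I(p)$ of its matrix that has largest order among those not identically zero. The empty minor equals $1$.

Where $\Delta_I(p)\ne0$ and the system is consistent, Cramer's rule gives a solution. Its objective value is a function $\varphi_I(p,z)$ such that $\Delta_I\varphi_I$ is analytic for all $p>0$ and affine in $z$.

The optimum of (2) is attained on a minimal face, which is the solution set of one of these systems. Hence, on the dense open set where no $\Delta_I$ vanishes, $F$ agrees at each point with some $\varphi_I$. The same argument with frozen $p$, together with convexity in $z$, proves (i).

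The finitely many coincidence sets $\{F=\varphi_I\}$ are relatively closed, so the union of their interiors is dense. It consists of regular points. If one of these interiors meets $O$, then $\varphi_I$ is separately affine on an open set. By the identity theorem it equals the same separately affine function wherever it is defined. Continuity now gives (ii). ∎

The next proposition concerns one period and scalar outcomes. Its proof uses curvature to create more and more distinct slopes.

**Proposition 3.2.** *Let $G_n(\mu,t)$, for $n\ge1$, $\mu\in\mathbb R^n_+$ and $t\in\mathbb R^n$, be continuous functions that are concave and positively homogeneous in $\mu$ and have analytic formulations. Suppose that $G_n(\mu,t)$ depends only on the measure $\sum_i\mu_i\delta_{t_i}$, and that $G_2(\cdot,(0,1))$ is strictly concave on some segment. Then for every $r$ there is a $\mu>0$ such that $G_{4r}(\mu,\cdot)$ has at least $r^r$ affine pieces.*

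*Proof.* **Step 1: preliminary observations.** A strictly concave function on a segment cannot be covered by finitely many affine functions. Lemma 3.1(ii) and continuity therefore give:

$(*)$ If $\mu\ge0$ and $G_n(\cdot,t)$ is strictly concave on a segment through $\mu$, then $(\mu,t)$ is a limit of curved points of $G_n$.

Now let $\mu>0$. Let $b$ be a supergradient of $G_n(\cdot,t)$ at $\mu$, and let $(\mu_i\lambda_i)_i$ be a subgradient of $G_n(\mu,\cdot)$ at $t$. We call the $\lambda_i$ *slopes* and put
$$L_i(x)=b_i+\lambda_i(x-t_i).$$
By homogeneity,

$$G_n(\mu',t)\le\langle\mu',b\rangle\quad\text{for all }\mu'\ge0,\quad\text{with equality at }\mu'=\mu.\tag{3}$$

If masses $\alpha_i\in[0,\mu_i]$ are moved from the points $t_i$ to a point $x$, then

$$G_{n+1}\Big(\big(\mu-\alpha,\textstyle\sum_i\alpha_i\big),(t,x)\Big)\ge G_n(\mu,t)+\sum_i\alpha_i\lambda_i(x-t_i).\tag{4}$$

Indeed, the new measure is the mean of the random measure obtained by moving each whole atom $i$ with probability $\alpha_i/\mu_i$. Concavity and the subgradient inequality give (4).

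Taking $x=t_l$ and using (3), we obtain for $0\le\alpha\le\mu_i$

$$\alpha\lambda_i(t_l-t_i)\le G_n(\mu+\alpha(e_l-e_i),t)-G_n(\mu,t)\le\alpha(b_l-b_i).\tag{5}$$

Thus $L_i(t_l)\le b_l$ for all $i,l$. In particular, $t_i<t_l$ implies $\lambda_i\le\lambda_l$. If $\lambda_i=\lambda_l$, then $L_i=L_l$, and the middle term of (5) is linear in $\alpha$.

**Step 2: for every $n\ge2$, $G_n$ has a curved point with $n$ distinct slopes.** At a curved point, the Hessian in $\mu$ is negative semidefinite, non-zero, and annihilates $\mu$. The vectors $\mu$ and $e_{i+1}-e_i$ span $\mathbb R^n$. Hence the second derivative in some direction $e_{i+1}-e_i$ is negative. For $n=2$, a curved point exists by $(*)$, and its slopes are distinct by (5).

Suppose the claim holds for $n$. After perturbing and relabelling, we find an index $i$ and an open set $O$ of regular points on which
$$t_1<\dots<t_n,\qquad\lambda_1<\dots<\lambda_n,$$
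and on which the second derivative in the direction $\zeta=e_{i+1}-e_i$ is negative. The lines $L_i$ and $L_{i+1}$ meet at a point $(w,\beta)$ with $t_i\le w\le t_{i+1}$. By (5) and the order of the slopes, $L_l(w)\le\beta$ for every $l$.

We claim that for some $(\mu,t)\in O$ there is a $\nu\ge0$ with

$$G_{n+1}(\nu,(t,w))>\langle\nu,(b,\beta)\rangle.\tag{6}$$

Suppose not. Fix $(\mu,t)\in O$ and $0<\varepsilon<\min\{\mu_i,\mu_{i+1}\}$ such that $(\mu+s\zeta,t)\in O$ for $|s|<\varepsilon$. Along this segment, $b,\lambda,w,\beta$ are analytic functions of $s$. For $\alpha\in(\varepsilon,\mu_i)$ and $\gamma\in(\varepsilon,\mu_{i+1})$, put
$$\nu=(\mu-\alpha e_i-\gamma e_{i+1},\ \alpha+\gamma),\qquad\psi(x)=G_{n+1}(\nu,(t,x)).$$
The function $\psi$ is piecewise affine and does not depend on $s$.

For each $s$, the weights $\nu$ arise from $\mu+s\zeta$ by moving the masses $\alpha-s$ and $\gamma+s$. So (4) gives an affine minorant of $\psi$ with slope
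$$g(s)=(\alpha-s)\lambda_i(s)+(\gamma+s)\lambda_{i+1}(s)$$
and with value $\langle\nu,(b(s),\beta(s))\rangle$ at $w(s)$. Since (6) fails, this minorant touches $\psi$:
$$\psi(w(s))=\langle\nu,(b(s),\beta(s))\rangle,\qquad g(s)\in\partial\psi(w(s)).$$

If $w$ is constant, then $\langle\nu,(b(s),\beta(s))\rangle$ is constant in $s$ for all admissible $\alpha,\gamma$. Comparing the coefficients of $\alpha$ and $\gamma$ shows that $b_{i+1}-b_i$ is constant. But $b_{i+1}-b_i$ is the derivative of $G_n(\mu+s\zeta,t)$, which is strictly decreasing.

Otherwise $w$ is strictly monotone on some interval. There $g'(s)=0$ except at finitely many points, because $\psi$ has finitely many kinks. Hence, for some $s$, the equation
$$(\alpha-s)\lambda_i'(s)+(\gamma+s)\lambda_{i+1}'(s)+\lambda_{i+1}(s)-\lambda_i(s)=0$$
holds for three affinely independent pairs $(\alpha,\gamma)$. It then holds for all real pairs. The pair $(s,-s)$ gives $\lambda_{i+1}(s)=\lambda_i(s)$, again a contradiction. This proves (6).

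Take $(\mu,t)$ and $\nu$ as in (6). By $(*)$, there are curved points $(\mu^k,t^k)$ of $G_{n+1}$ converging to $((\mu,0),(t,w))$. Denote their gradients, slopes and lines by $b^k,\lambda^k,L^k_l$. Convergence of subgradients [15, Theorem 24.5], applied in the first $n$ coordinates, gives $b^k_l\to b_l$ and $\lambda^k_l\to\lambda_l$ for $l\le n$.

By (3), $G_{n+1}(\nu,t^k)\le\langle\nu,b^k\rangle$. Together with (6), this forces $\nu_{n+1}>0$ and $\liminf_k b^k_{n+1}>\beta$. If $\lambda^k_{n+1}=\lambda^k_l$ held along a subsequence for some $l\le n$, then
$$b^k_{n+1}=L^k_l(t^k_{n+1})\to L_l(w)\le\beta,$$
which is impossible. For large $k$, the $n+1$ slopes are therefore distinct.

**Step 3: counting.** Choose a regular point $(\mu,t)$ of $G_{3r}$ with strictly increasing $t_i$ and $\lambda_i$. Add $r$ atoms of mass $\varepsilon$. For each map $\sigma:\{1,\dots,r\}\to\{2,5,\dots,3r-1\}$, place the $k$th new atom at $t_{\sigma(k)}$. Choose an affine piece of $G_{4r}((\mu,\varepsilon,\dots,\varepsilon),\cdot)$ that is active at this configuration.

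As $\varepsilon\to0$, the slopes of this piece at the old atoms converge to $\lambda$. By monotonicity of slopes, its slope at the $k$th new atom lies within $o(1)$ of $[\lambda_{\sigma(k)-1},\lambda_{\sigma(k)+1}]$. These closed intervals are disjoint for different values of $\sigma(k)$. For small $\varepsilon$, the $r^r$ chosen pieces are therefore distinct. ∎

We call a function *bilinear* if it has the form $\langle p,B(z)\rangle$ with an affine map $B$. A function *has $k$ bilinear pieces* if there are at most $k$ bilinear functions such that it agrees with one of them at each point.

**Theorem 3.3.** *Let $\rho$ satisfy* (A1)–(A3) *and have an analytic formulation, of some size $M(\mathcal T)$, on every tree. Then at least one of the following holds.*

(a) *Every $\rho_{\mathcal T}$ has $2^{M(\mathcal T)}$ bilinear pieces.*

(b) *There are $c>0$ and trees with arbitrarily large numbers $N$ of scenarios, each with a probability vector $p>0$, such that every linear program of the form* (2) *for the single function $\rho_{\mathcal T}(p,\cdot)$ has at least $cN\log N$ inequalities.*

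*Proof.* If no $\rho_{\mathcal T}$ has a curved point, then Lemma 3.1(ii) and homogeneity give (a). So let $(p,z)$ be a curved point of $\rho_{\mathcal T}$, with $p$ a probability vector.

Write $p_{|u}$ for the conditional distribution on the leaves given the node $u$. Each $p_{|v}$ is a convex combination of the corresponding vectors of the children of $v$. Descending from the root shows that $p$ and the differences $p_{|u}-p_{|u'}$ for siblings $u,u'$ span the whole space. The Hessian is negative semidefinite, non-zero, and annihilates $p$. Hence $\rho_{\mathcal T}(\cdot,z)$ is strictly concave near $p$ along one such difference. Fix these siblings $u,u'$.

Let $\mathcal S$ be the product of the branches at $u$ and $u'$. Its nodes are the pairs $(v,v')$ of equal depth, and it carries the distribution $p_{|u}\otimes p_{|u'}$. For a probability vector $\mu\in\mathbb R^n$ and for $t\in\mathbb R^n$, replace the two branches by $n$ copies of $\mathcal S$. Give copy $i$ the total weight $\mu_i(p(u)+p(u'))$ and the values $(1-t_i)z_v+t_iz_{v'}$. Let $G_n(\mu,t)$ be the resulting risk, extended homogeneously in $\mu$.

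The functions $G_n$ inherit continuity, concavity and analytic formulations from $\rho$. By (A1) and Lemma 2.3, they depend only on $\sum_i\mu_i\delta_{t_i}$. Lemma 2.3 also identifies $G_2(\mu,(0,1))$ with the risk on $\mathcal T$ after weight is redistributed between $u$ and $u'$. Thus Proposition 3.2 applies.

For each $r$ we obtain a tree with between $4r$ and $|\mathcal T|+4r|\mathcal S|$ scenarios, and positive probabilities for which the risk has at least $r^r$ affine pieces. By Lemma 3.1(i), at least $r\log_2r$ inequalities are needed. This gives (b). ∎

## 4. Characterization of polyhedral risk measures

We first convert bilinear pieces into polyhedra. Let $f:(0,\infty)^s\times\mathbb R^D\to\mathbb R$ be concave and positively homogeneous in $p$, and convex in $z$. Such a function is continuous [15, Theorem 35.1]. Put
$$K(f)=\{(z,b):\langle p,b\rangle\ge f(p,z)\text{ for all }p>0\}.$$
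The *fibre* of $K(f)$ over $z$ is the set of all $b$ with $(z,b)\in K(f)$. The minimum of $\langle p,\cdot\rangle$ over this fibre is $f(p,z)$, and it is attained at the supergradients.

**Lemma 4.1.** *Suppose that $f$ has $k$ bilinear pieces.*

(i) *$K(f)$ is a polyhedron defined by at most $k2^{k+s}$ inequalities.*

(ii) *There are at most $k$ faces of $K(f)$, each contained in the graph of an affine map $z\mapsto b$, that together contain all points $(z,b)$ for which $b$ is a vertex of the fibre over $z$.*

*Proof.* By continuity, we may assume that the pieces $\langle p,B_\alpha(z)\rangle$ are distinct and that each agrees with $f$ on a non-empty open set. Define
$$S_\alpha=\{p>0:\langle p,B_\alpha(\cdot)\rangle\le f(p,\cdot)\},\qquad R_\alpha=\{z:\langle\cdot,B_\alpha(z)\rangle\ge f(\cdot,z)\}.$$
These sets are convex and relatively closed, and $S_\alpha$ is a cone. On $S_\alpha\times R_\alpha$, the function $f$ equals its $\alpha$th piece. Conversely, by concavity and convexity, this product contains every open set on which $f$ equals that piece.

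The products therefore cover the domain and have non-empty, pairwise disjoint interiors. Separate each pair by a hyperplane. A point lying strictly on the $\alpha$-side of all hyperplanes belonging to $\alpha$ lies in no other product. So $S_\alpha\times R_\alpha$ is cut out of the domain by at most $k-1$ half-spaces. In particular, the closure of $S_\alpha$ is a pointed polyhedral cone with at most $2^{k+s}$ extreme rays.

We have $f(p,z)=\max\{\langle p,B_\alpha(z)\rangle:\alpha\text{ with }p\in S_\alpha\}$. Hence $K(f)$ is defined by the inequalities $\langle p,b-B_\alpha(z)\rangle\ge0$, where $p$ runs through these extreme rays. This proves (i).

For $p$ in the interior of $S_\alpha$, the valid inequality $\langle p,b-B_\alpha(z)\rangle\ge0$ is tight only if $b=B_\alpha(z)$. So the graph of $B_\alpha$ meets $K(f)$ in a face. Every fibre is closed under adding non-negative vectors. Thus a vertex $b$ of the fibre over $z$ is the unique minimizer of $\langle p,\cdot\rangle$ for some $p>0$. Choosing $\alpha$ with $(p,z)\in S_\alpha\times R_\alpha$ gives $b=B_\alpha(z)$. This proves (ii). ∎

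Now assume (A1)–(A4). Alternative (b) of Theorem 3.3 is excluded, so $\rho_{\mathcal T}$ has $2^{C|\mathcal T|}$ bilinear pieces. Consequently,
$$\Pi_{\mathcal T}:=K(\rho_{\mathcal T})$$
is a full-dimensional polyhedron. One may regard $b$ as a vector of costs, one per scenario, whose expectation covers the risk of $z$ under every distribution.

By (A1), the defining inequalities of $\Pi_{\mathcal T}$ hold for all $p\ge0$. Hence every fibre is bounded below and has vertices. By continuity in $p$,

$$\rho_{\mathcal T}(p,z)=\min\{\langle p,b\rangle:(z,b)\in\Pi_{\mathcal T}\}\qquad(p\ge0).\tag{7}$$

A valid inequality for $\Pi_{\mathcal T}$ has the form

$$\ell(z,b):=\langle a,b\rangle-\langle q,z\rangle\ge\eta,\qquad a\ge0.\tag{8}$$

We record three properties.

**(P1)** For every morphism $\pi:\mathcal U\to\mathcal T$, we have $\pi^*\Pi_{\mathcal T}\subseteq\Pi_{\mathcal U}$. This follows from (A3).

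**(P2)** If $a$ is supported on a subtree $\mathcal U$, then (8) holds at every $(z,b)$ whose restriction belongs to $\Pi_{\mathcal U}$. Indeed, (7) and (A1) give
$$\langle q,z\rangle+\eta\le\rho_{\mathcal T}(a,z)=\rho_{\mathcal U}(a,z|_{\mathcal U})\le\langle a,b\rangle.$$

**(P3)** If $\mathcal U$ is a subtree of $\mathcal T$, every point of $\Pi_{\mathcal U}$ extends to a point of $\Pi_{\mathcal T}$, with arbitrarily prescribed $z$ at the new nodes. By (P2), it suffices to make the new entries of $b$ large.

A *test* is a tree $\mathcal T$ together with a facet inequality (8) of $\Pi_{\mathcal T}$ in which $a$ is a strictly positive probability vector. Each tree carries finitely many tests. The main point is that large trees carry none.

**Proposition 4.2.** *Under* (A1)–(A4), *the number of scenarios of a test is bounded in terms of $C$, $J$ and $d$.*

*Proof.* Consider a test (8) on $\mathcal T$. Suppose that a node $v$ has $r\ge1$ children whose branches have the same shape $\mathcal S$. We bound $r$ in terms of $C$, $d$ and $\mathcal S$. This suffices by induction from depth $J$ to the root: if only boundedly many branch shapes occur at depth $j$, the same follows for depth $j-1$.

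Let $\mathcal S$ have $s$ leaves, and let $D$ be $d$ times its number of nodes. The restriction of a point $(z,b)$ to a copy of $\mathcal S$ is a point of $\mathbb R^D\times\mathbb R^s$, which we call a *block*.

Choose $\bar x=(\bar z,\bar b)$ in the relative interior of the facet. Let $x_1,\dots,x_r$ be its blocks on the $r$ branches, and let $\ell_1,\dots,\ell_r$ be the corresponding parts of $\ell$. Then

$$\ell_i(x_k)>\ell_i(x_i)\qquad(i\ne k).\tag{9}$$

To see this, let $\pi:\mathcal T\to\mathcal T$ map branch $i$ onto branch $k$ and fix everything else. By (P1), the inequality $\ell\circ\pi^*\ge\eta$ is valid. Its coefficient vector $\pi_*a$ is non-zero but vanishes on branch $i$, so it is not a multiple of (8). It is therefore strict at $\bar x$, which is (9).

We will construct a polyhedron with boundedly many faces that contains all $x_i$ and on which $\ell_i$ is minimized at $x_i$.

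**Step 1: construction of an auxiliary function.** Let $\mathcal T_n$ be $\mathcal T$ with $n$ additional copies of $\mathcal S$ attached to $v$. Property (P1) and convexity give a *substitution rule*. Start from a point of $\Pi_{\mathcal T_n}$ and keep its entries outside the $r+n$ blocks. Fill the blocks of any $\mathcal T_{n'}$ with arbitrary convex combinations of its blocks. The result belongs to $\Pi_{\mathcal T_{n'}}$.

Let $Q$ be the set of rational points of $(0,\infty)^s\times\mathbb R^D$, enumerated as $(p^n,z^n)$. Define recursively
$$
\theta_n=\min\Big\{\langle p^n,b^n\rangle:\ \big(\bar x,(z^1,b^1),\dots,(z^n,b^n)\big)\in\Pi_{\mathcal T_n},\ \ \langle p^i,b^i\rangle=\theta_i\ (i<n)\Big\},
$$
where the minimum is over $b^1,\dots,b^n$. These problems are feasible by (P3). Their solution sets are non-empty and compact, since fibres are bounded below and $p^i>0$. Each solution set projects into the preceding one. By a diagonal argument, there is a sequence $(b^n)$ all of whose initial segments are solutions.

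Let $K$ be the convex hull of $x_1,\dots,x_r$ and all the blocks $(z^n,b^n)$. Put
$$f(p,z)=\inf\{\langle p,b\rangle:(z,b)\in K\}.$$
Every $z$ occurs in $K$. By substitution, each point of $K$ can replace $x_1$ in $\bar x$, so the fibres of $K$ are bounded below. Thus $f$ is finite, concave and homogeneous in $p$, and convex in $z$. Substituting points of $K$ into the $n$th new block shows that
$$f(p^n,z^n)=\theta_n.$$

**Step 2: approximation by vertices.** Fix a non-empty finite set $W\subset Q$ and an integer $H\ge1$. Choose $n$ so large that the first $n$ points of $Q$ include
$$(p,hz/H)\qquad\text{for }(p,z)\in W,\quad h\in\{-H,0,1,\dots,H,2H\}.$$
Write $(\hat z,\hat b)=(\bar x,(z^1,b^1),\dots,(z^n,b^n))$.

Consider the image of the fibre of $\Pi_{\mathcal T_n}$ over $\hat z$ under the map that keeps the entries on $\mathcal T$ and pairs the $i$th new block with $p^i$. In this polyhedron, $(\bar b,\theta_1,\dots,\theta_n)$ is minimal for the coordinatewise order. Indeed, no entry of $\bar b$ can be lowered without raising another, because (8) is tight and $a>0$. The definition of the $\theta_i$ then excludes lowering the remaining coordinates.

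A minimal point of a polyhedron minimizes a linear function with strictly positive coefficients. This follows from linear programming duality; compare [2]. Hence $\hat b$ minimizes $\langle\hat p,\cdot\rangle$ over its fibre for some
$$\hat p=(\bar p,\varepsilon_1p^1,\dots,\varepsilon_np^n)>0.$$
Let $\tilde b$ be a vertex of the fibre that is also a minimizer. Put $\tilde f(p^i,z^i)=\langle p^i,\tilde b^i\rangle$ for $i\le n$. We compare $\tilde f$ with $f$.

Take a subgradient $\hat q$ of $\rho_{\mathcal T_n}(\hat p,\cdot)$ at $\hat z$, and write its $i$th new block as $\varepsilon_iq^i$. Both $(\hat z,\hat b)$ and $(\hat z,\tilde b)$ minimize $\langle\hat p,b\rangle-\langle\hat q,z\rangle$ over $\Pi_{\mathcal T_n}$. If $p^i=p^l=p$, substituting block $l$ for block $i$ gives

$$f(p,z^l)-f(p,z^i)\ge\langle q^i,z^l-z^i\rangle,\tag{10}$$

and the same inequality holds for $\tilde f$, with the same $q^i$.

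Fix $(p,z)\in W$. Let $g_h=\langle q^i,z\rangle$, where $i$ is the index of $(p,hz/H)$. By (10), the increments of both $f$ and $\tilde f$ from $(p,hz/H)$ to $(p,(h+1)z/H)$ lie in $[g_h/H,\,g_{h+1}/H]$. Summation gives
$$\big|\tilde f(p,z)-\tilde f(p,0)-f(p,z)+f(p,0)\big|\le\frac{g_H-g_0}{H}.$$
Again by (10),
$$g_H-g_0\le f(p,2z)-f(p,z)+f(p,-z)-f(p,0),$$
and this bound does not depend on $H$.

Next consider the new blocks with $z^i=0$. Any of their branches can be mapped onto the path leading to the smallest entry of $\hat b$ in these blocks. This morphism preserves $\hat z$. By (P1) and optimality, all entries of $\hat b$ in these blocks are equal. The same holds for $\tilde b$. Hence there is a number $\gamma_H$ such that

$$\big|\tilde f(p,z)-f(p,z)-\gamma_H\langle p,\mathbf 1\rangle\big|\le c_W/H\qquad((p,z)\in W),\tag{11}$$

where $c_W$ does not depend on $H$.

**Step 3: $f$ is bilinear on a fixed fraction of $W$.** Put $\kappa=2^{Cs}$. For $\sigma\in W^k$, extend $(\hat z,\tilde b)$ to a point $x^\sigma\in\Pi_{\mathcal T_{n+k}}$ by letting the $i$th additional block copy the block indexed by $\sigma_i$.

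The $b$-part of $x^\sigma$ is a vertex of its fibre. Indeed, suppose it is the midpoint of two points of that fibre. Restrict both points to $\mathcal T_n$, either directly or after substituting one additional block for the block it copies. Since $\tilde b$ is a vertex, each restriction equals $\tilde b$. These restrictions cover all entries, so the two points coincide.

By Lemma 4.1(ii), all the $x^\sigma$ are covered by at most $A\kappa^k$ faces, each lying in the graph of an affine map. Here $A=2^{C|\mathcal T_n|}$ does not depend on $k$.

A face is the zero set in $\Pi_{\mathcal T_{n+k}}$ of an affine function that is non-negative there. At $x^\sigma$, this function is a constant plus a sum of functions of the individual $\sigma_i$. It vanishes only if each summand is minimal. Thus the set of $\sigma$ for which $x^\sigma$ belongs to a given face is empty or is a product $I_1\times\dots\times I_k$.

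Let $m$ be the largest integer strictly below $|W|/\kappa$. If all factors of all these products had at most $m$ elements, then $|W|^k\le A(\kappa m)^k$. This fails for large $k$. So some non-empty product has a factor $I\subseteq W$ with $|I|\ge|W|/\kappa$.

Vary only the corresponding coordinate of $\sigma$ within $I$. Since the face lies in an affine graph, the $b$-part of this block is an affine function of its $z$-part. Therefore $\tilde f$ agrees on $I$ with a bilinear function.

The same set $I$ occurs for infinitely many $H$. The restrictions of bilinear functions to $I$ form a closed linear space, which contains $\langle p,\mathbf 1\rangle$. By (11), we conclude:

$(**)$ Every finite $W\subset Q$ has a subset with at least $|W|/\kappa$ elements on which $f$ agrees with a bilinear function.

**Step 4: $f$ has boundedly many bilinear pieces.** The space $E$ of bilinear functions has dimension $e=s(D+1)$. Call a finite set $W\subset Q$ *free* if

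- evaluations at any $e$ or fewer of its points are linearly independent on $E$, and
- $f$ agrees with no member of $E$ on $e+1$ of its points.

By $(**)$, free sets have at most $\kappa e$ elements. Choose a maximal one, $W$.

Adding a point of $Q$ to $W$ preserves the first condition unless the point lies in one of finitely many proper algebraic sets. For all other points, the second condition must fail. At such a point, $f$ equals the unique member of $E$ that interpolates $f$ at some $e$ points of $W$. These points are dense and $f$ is continuous. Hence $f$ has $2^{\kappa e}$ bilinear pieces.

**Step 5: conclusion.** By Lemma 4.1(i), the number of faces of $K(f)$ is bounded in terms of $C$, $s$ and $D$. Also $x_1,\dots,x_r\in K\subseteq K(f)$.

Substitute any $x\in K$ for block $i$ of $\bar x$ and apply (8). This gives $\ell_i(x)\ge\ell_i(x_i)$. Write $\ell_i(z,b)=\langle a_i,b\rangle-\langle q_i,z\rangle$, where $a_i>0$. Then
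$$f(a_i,z)\ge\langle q_i,z\rangle+\ell_i(x_i)\qquad\text{for all }z.$$
So $\ell_i$ is minimized over $K(f)$ at $x_i$. By (9), the face of minimizers contains no $x_k$ with $k\ne i$. These $r$ faces are distinct, which bounds $r$. ∎

**Theorem 4.3.** *For a real-valued risk functional $\rho$ on finite trees of depth $J$, the following are equivalent.*

(i) *$\rho$ has a representation* (1) *with complete recourse.*

(ii) *$\rho$ satisfies* (A1)–(A4).

(iii) *There is a non-empty finite list of trees $\mathcal U$, each with coefficients $a>0$, $q$ and $\eta$, such that for every $\mathcal T$, $p$ and $z$,*

$$
\rho_{\mathcal T}(p,z)=\min_b\left\{\langle p,b\rangle\ \middle|\ 
\begin{array}{l}
\langle a,\pi^*b\rangle-\langle q,\pi^*z\rangle\ge\eta\ \text{ for every }(\mathcal U,a,q,\eta)\\
\text{in the list and every morphism }\pi:\mathcal U\to\mathcal T
\end{array}\right\}.\tag{12}
$$

*Under* (ii), *the numbers of variables and constraints in* (1) *can be bounded in terms of $C$, $J$ and $d$ alone.*

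*Proof.* The implication (i) ⇒ (ii) is Proposition 2.1.

Assume (ii), and list all tests up to isomorphism. By Proposition 4.2 and Lemma 4.1(i), their number and sizes are bounded in terms of $C$, $J$ and $d$. The tree with one scenario carries a test, so the list is non-empty. By (P1), every point of $\Pi_{\mathcal T}$ satisfies the constraints in (12).

Conversely, let $(z,b)$ satisfy those constraints. By induction on the number of scenarios, its restriction to each proper subtree $\mathcal U$ belongs to $\Pi_{\mathcal U}$. A facet inequality of $\Pi_{\mathcal T}$ is either a multiple of a test or has $a$ supported on a proper subtree. In the first case it holds by assumption, and in the second by (P2). Thus $(z,b)\in\Pi_{\mathcal T}$, and (7) gives (iii).

Assume (iii). We evaluate the constraints by dynamic programming, as is done for homomorphisms from trees in constraint satisfaction [5]. For each listed tree $\mathcal U$ and each of its nodes $u$ of depth $j\ge1$, introduce a scalar $\mathcal F_{j-1}$-measurable decision $y_u$. Let $b$ be a scalar $\mathcal F_J$-measurable decision. Minimize $\mathbb E[b]$ subject to the following constraints for every member of the list:

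$$
\begin{aligned}
\eta&\le\sum_{u\text{ child of the root}}y_u,\\
y_u+\langle q_u,z_j\rangle&\le\sum_{u'\text{ child of }u}y_{u'}&&(u\text{ of depth }j,\ 1\le j<J),\\
y_u+\langle q_u,z_J\rangle&\le a_u\,b&&(u\text{ a leaf}).
\end{aligned}\tag{13}
$$

Given a morphism $\pi:\mathcal U\to\mathcal T$, evaluate the constraint belonging to $u$ at the node $\pi(u)$ and sum over $u$. The variables $y$ cancel, leaving the constraint in (12).

Conversely, suppose that $b$ is feasible in (12). For $u$ of depth $j$ and a node $v$ of $\mathcal T$ of depth $j-1$, consider the terms of $\langle a,\pi^*b\rangle-\langle q,\pi^*z\rangle$ that belong to the branch at $u$. Define $y_u(v)$ as the minimum of their sum over all child-preserving maps $\pi$ of that branch that send $u$ to a child of $v$. Different branches can be mapped independently, so these values satisfy (13).

Thus (13) has optimal value $\rho(z)$, and its data do not depend on $\mathcal T$ or $p$. The first line defines $Y_0$. With slack variables, the remaining lines take the form (1). At each stage $j\ge1$, all inequalities can be satisfied, for arbitrary left-hand sides, by making that stage's decisions large. This is complete recourse. ∎

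The next example shows that it is not enough to have a small linear program for each probability vector separately.

**Example 4.4.** Let $J=d=1$. Let $\phi:[0,1]\to\mathbb R$ interpolate $x^2/2$ linearly between the points $2^{-n}$, $n\ge0$, with $\phi(0)=0$. Then $\phi$ is convex and increasing, $\phi(x)\le x/2$, and $\phi$ has infinitely many kinks. Define
$$\rho(z)=\max\big\{\mathbb E[\lambda z]:0\le\lambda\le1,\ \mathbb E\min\{\lambda,1-\lambda\}\ge\phi(\mathbb E\lambda)\big\}.$$
In the variables $p_i$ and $q_i=p_i\lambda_i$, the constraints define a compact convex set, and they are preserved when scenarios are merged. This gives (A2), (A3) and, by [15, Theorems 10.2 and 10.7], (A1).

*The functional is not polyhedral.* Take the outcomes $1,-1$ with probabilities $s,1-s$. A feasible objective value $x=q_1-q_2\ge0$ satisfies
$$s-x=(s-q_1)+q_2\ge\phi(q_1+q_2)\ge\phi(x).$$
Equality is attained with $q_2=0$. So, as a function of $s$, the risk is the inverse of $x\mapsto x+\phi(x)$. It has infinitely many kinks. For a functional of the form (1), it would have only finitely many on $(0,1)$.

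*For each fixed $p>0$ it has a linear program of size at most $8N$.* Order the probabilities increasingly, and let $P_1,\dots,P_N$ be their partial sums, with $P_0=0$. For a non-empty event $S$, choose the least $i$ with $p(S)\le P_i$. Then $p(S)>P_{i-1}$, so $S$ contains an index at least $i$ and $p(S)\ge p_i$. Therefore $p(S)\in[P_i/2,P_i]$.

Suppose that $\lambda\in[0,1]^N$ violates the constraint. Put $x=\mathbb E\lambda$ and $S=\{\lambda>1/2\}$. Then
$$|p(S)-x|\le\mathbb E\min\{\lambda,1-\lambda\}<\phi(x)\le x/2.$$
Hence $S$ is non-empty and $x\in(P_i/3,2P_i)$ for some $i$. These $N$ intervals meet at most $4N$ affine pieces of $\phi$, and it suffices to impose the constraint for those pieces. The bounds on $\lambda$ and the minima require another $4N$ inequalities. The dual program has the form (2) for this $p$, with at most $8N$ sign constraints.

## 5. Conclusion for stability and scenario tree models

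Theorem 4.3 shows that the block structure and the linear dependence on probabilities in (1) are consequences of (A1)–(A4). Quantitative stability follows as well, although only continuity was assumed.

Recall that the nested distance [13] of two finite tree processes $z,\tilde z$ is the minimum of $\mathbb E\sum_j|z_j-\tilde z_j|$ over all couplings on the product tree whose two projections preserve transition probabilities.

**Corollary 5.1.** *If $\rho$ satisfies* (A1)–(A4), *then it is Lipschitz continuous in the nested distance, with one constant for all finite trees of depth $J$.*

*Proof.* Let $L$ be the maximum of $|q_u|/a(u)$ over all non-root nodes of the trees in (12). First let $z$ and $\tilde z$ be defined on the same tree. If $b$ is feasible for $z$, then $b+L\sum_j|z_j-\tilde z_j|$, formed scenario by scenario, is feasible for $\tilde z$. Hence
$$|\rho(z)-\rho(\tilde z)|\le L\,\mathbb E\sum_j|z_j-\tilde z_j|.$$
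For different trees, pull both processes back to the support of an optimal coupling. By (A1) and Lemma 2.3, this changes neither risk. ∎

Nested compositions of one-period risk measures are usually not information monotone [10]. The theorem nevertheless determines which of them have linear size, provided their components satisfy (A1)–(A3).

**Corollary 5.2.** *Let $R_1,\dots,R_J$ be non-increasing scalar one-period functionals that satisfy* (A1)–(A3) *and map each constant $x$ to $-x$. On a tree with positive probabilities, put $r_u=-z_u$ at the leaves. At a node $u$ of depth $j-1$, let $r_u$ be $R_j$ applied to the values $-r_{u'}$ at its children, under the transition probabilities. The value at the root satisfies* (A4) *if and only if every $R_j$ is polyhedral with complete recourse.*

*Proof.* On trees that branch only at depth $j-1$, the value at the root is $R_j(z_J)$. So (A4) passes to $R_j$, and Theorem 4.3 applies.

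Conversely, replace each recursive equation by the inequality $r_u\ge R_j(\cdots)$, insert the linear program for $R_j$, and minimize the variable at the root. By monotonicity this gives the correct value. The coefficients are rational in $p$, and the size is proportional to the number of nodes. ∎

Among functionals satisfying (A1)–(A3), the extended polyhedral class therefore contains every risk measure that has analytic formulations of linear size. In this sense the modelling choice made in [3,4,8] loses nothing.

Two questions remain open. Our bound on the dimensions in (1) is an iterated exponential in $C$, and we do not know its true order. We also do not classify the functionals of linear size that violate (A2) or (A3), apart from the compositions in Corollary 5.2.
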